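# Which Sobol' indices can be estimated from two samples? A characterization for black-box models with bounded kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pick-freeze method estimates Sobol' indices without smoothness assumptions, but it spends one sample per index. Replicated Latin hypercubes give all the first-order indices from two samples. We determine how far such a saving can go. The inputs are independent, the model is an arbitrary black box with bounded kurtosis, and one set of runs must give each closed index of a prescribed collection of groups with a small mean squared error. We prove that a number of runs independent of the dimension suffices if and only if a fractional covering number of the collection is bounded. In that case two samples achieve a polynomial rate, although the best exponent can be arbitrarily small. Otherwise no bounded number of runs, even chosen sequentially, improves uniformly on a constant guess. Moreover, for every collection, two samples of size $N^2$ match the worst-case error of any non-sequential method with $N$ runs, up to a factor depending on the kurtosis. When each input lies in at most $\Delta$ groups, a new replicated design has mean squared error $O(\Delta/N)$, whatever the number and sizes of the groups. This is optimal among non-sequential designs when any two groups are nested or disjoint.

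## 1 Introduction and notation

The method of Sobol' (1993) measures the influence of a group of inputs by comparing pairs of runs which share the values of that group. It remains valid for discontinuous or rapidly oscillating models, but its cost is proportional to the number of groups. Tissot and Prieur (2012, 2015) showed that this proportionality is not inevitable. Two replicated Latin hypercubes serve all the first-order indices, and two replicated orthogonal arrays, whose size grows with the dimension, serve the indices of a given order. For total indices, the cost of the replication approach is still linear in the dimension (Da Veiga et al., 2023). This raises two questions. Which collections of indices can share their runs? And can more elaborate designs or estimators succeed where two samples fail?

Write $[d]=\{1,\dots,d\}$. Let $X$ be uniform on $[0,1]^d$ and let $Y=f(X)$ have variance $\sigma^2>0$. Other independent inputs reduce to this case by a change of variables. The ANOVA decomposition $f=\sum_v f_v$ defines a probability $\mu_f(v)=\|f_v\|_2^2/\sigma^2$ on the non-empty subsets of $[d]$. For any signed measure $\eta$ on these subsets, put
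$$F_\eta(w)=\sum_{\emptyset\ne v\subseteq w}\eta(v).$$
The closed Sobol' index of $u$ is $\underline S_u=F_{\mu_f}(u)$. The total index of $T$ is $1-\underline S_{T^c}$, so it is enough to study closed indices. We fix $\kappa\ge4$ and assume only that $f$ belongs to
$$\mathcal F=\{f \text{ Borel}:\ 0<\sigma^2<\infty,\ \ E(Y-EY)^4\le\kappa\sigma^4\}.$$
All errors below are worst-case errors over $\mathcal F$, and the cost is the number of evaluations of $f$.

Section 2 defines the risks and the covering number $\chi$ of a collection, and reviews earlier work. Section 3 answers both questions. Theorem 1 shows that two samples match any non-sequential method after squaring its cost, and Theorem 2 shows that $\chi$ decides whether a dimension-free cost exists. Section 4 introduces a design which attains the Monte Carlo rate for groups with bounded overlap. Section 5 treats three examples, and Section 6 concludes. Technical lemmas are proved in the Appendix.

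## 2 Designs, priors and review of earlier work

### 2.1 Notation and definitions

A *collection* $\mathcal U$ is a non-empty family of non-empty proper subsets of $[d]$, called groups.

**Definition 1.** A *sequential design* evaluates $f$ at $N$ points, each a measurable function of a random seed and of the previous outputs. It is *fixed* if the points depend on the seed only. An estimator is any measurable function of the seed and the outputs, with values in $[0,1]$. We set
$$R_N(\mathcal U)=\inf\ \sup_{f\in\mathcal F}\ \max_{u\in\mathcal U}\ \big(E(\widehat S_u-\underline S_u)^2\big)^{1/2},$$
where the infimum is over fixed designs and estimators $(\widehat S_u)_{u\in\mathcal U}$. The same infimum over sequential designs is $R_N^{\rm seq}(\mathcal U)$.

The constant guess $1/2$ gives $R_N^{\rm seq}\le R_N\le1/2$. Errors are measured index by index. The median of $O(\log(2|\mathcal U|))$ repetitions turns such a bound into a simultaneous one.

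**Definition 2.** Let $u\in\mathcal U$ and $j\notin u$. A set $w$ *separates* $(u,j)$ if $u\subseteq w$ and $j\notin w$. The *covering number* $\chi(\mathcal U)$ is defined by
$$\frac1{\chi(\mathcal U)}=\max_\pi\ \min_{u\in\mathcal U,\ j\notin u}\ \pi\{w:\ w\text{ separates }(u,j)\},$$
where $\pi$ ranges over the probabilities on subsets of $[d]$.

The *overlap* $\Delta$ of a collection is the largest number of groups containing one input. Here are some examples.

| Collection | Random set $w$ | $\chi$ |
|---|---|---|
| groups of size at most $k$ | keep each input with probability $k/(k+1)$ | $\le e(k+1)$ |
| overlap $\Delta$ | union of groups, each kept with probability $1/(\Delta+1)$ | $\le e(\Delta+1)$ |
| sets $\{j\}^c$ (total indices) | a uniform group | $d$ |
| prefixes $[t]$, $1\le t<d$ | a uniform group | $d-1$ |

The last two values are exact, because a set separates at most one pair $(\{j\}^c,j)$ and at most one pair $([t],t+1)$.

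Two uniform points $X,X'$ form a *pick-freeze pair on $w$* if they coincide on $w$ and all their other coordinates are independent. For such a pair, a centered $g\in L^2$ and $D=\frac12(f(X)-f(X'))^2$, we have the classical relations (Sobol', 1993; Jansen, 1999)
$$E\,g(X)g(X')=\sum_{\emptyset\ne v\subseteq w}\|g_v\|_2^2,\qquad ED=\sigma^2(1-\underline S_w),\qquad ED^2\le4\kappa\sigma^4. \tag{1}$$

For $B\ge0$, let $[A/B]$ be the point of $[0,1]$ nearest to $A/B$, or $0$ if $B=0$. For $s\in[0,1]$,
$$\big|[A/B]-s\big|\le 2\sigma^{-2}\big(|A-\sigma^2s|+|B-\sigma^2|\big). \tag{2}$$
Indeed, the right-hand side exceeds $1$ if $B<\sigma^2/2$, and otherwise it dominates $|A-sB|/B$.

### 2.2 Rough priors

Our lower bounds use random step functions. Cut $[0,1]$ into $L$ equal intervals, and thus the cube into $L^d$ cells. Let $w(x,x')$ be the set of $j$ such that $x_j$ and $x'_j$ lie in the same interval. We call the following two kinds of laws *rough priors*.

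* The *Gaussian prior with spectrum $\mu$*, where $\mu$ is a probability on non-empty subsets, is the law of $f=\sum_v\sqrt{\mu(v)}\,\xi_v$. Here the $\xi_v(x)$ are independent standard normal variables indexed by $v$ and by the cell of $x_v$.
* The *sign prior* $(u,j,\theta)$, for $u\neq\emptyset$ and $j\notin u$, gives each cell of $x_u$ an independent Bernoulli$(\theta)$ key. If the key is $1$, then $f$ equals a single fair sign on that cell. Otherwise $f$ takes an independent fair sign for each interval of $x_j$. Its spectrum is $\mu=\theta\delta_u+(1-\theta)\delta_{u\cup\{j\}}$.

In both cases $E f(x)f(x')=F_\mu(w(x,x'))$. Given a design and two rough priors with spectra $\mu_0,\mu_1$, let $P_0,P_1$ be the laws of the seed and the outputs, and let $\mathrm{TV}$ be their total variation distance.

**Lemma 1.** *There is $\gamma_L$, depending only on $d$ and $L$ and tending to $0$ as $L\to\infty$, such that any estimator of $\underline S_u$ with root mean squared error at most $\varepsilon$ on $\mathcal F$ satisfies*
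$$\varepsilon\ge\tfrac12\,|F_{\mu_0}(u)-F_{\mu_1}(u)|\,(1-\mathrm{TV})-\gamma_L .$$

Under a rough prior, a second run in the same cell is redundant. If $L^d\ge N$, it can be replaced by a run in an unvisited cell whose output is ignored. So the restriction on the design in the next lemma entails no loss of generality.

**Lemma 2.** *Consider two Gaussian priors with $\mu_0([d]),\mu_1([d])\ge1/2$, and a design $x^1,\dots,x^N$ which never visits a cell twice. Put*
$$\Gamma=\sum_{i\ne l}(F_{\mu_0}-F_{\mu_1})\big(w(x^i,x^l)\big)^2 .$$
*Then $\mathrm{TV}^2\le E\Gamma$ if the design is fixed, and $\mathrm{TV}^2\le9N^2E_0\Gamma$ in general.*

### 2.3 Earlier work

Saltelli (2002) and Owen (2013) reuse runs through combinatorial identities. For example, $d+2$ samples give the first-order indices and the total indices of all single inputs and all pairs. Replication goes back to McKay (1995) and Mara and Rakoto Joseph (2008). It was analysed by Tissot and Prieur (2012, 2015) and extended to disjoint groups by Gilquin et al. (2015). For order $k\ge2$, an orthogonal array of index one has at least $(d-k+1)^k$ rows (Bush, 1952), so the corresponding two samples cannot have a dimension-free size. Single-sample methods concern first-order indices (Gamboa et al., 2022), or use smoothness to obtain a rate (Da Veiga et al., 2023). De Castro and Janon (2014) freeze random subsets, as we do in Section 3, for sparse additive models. We know of no earlier characterization for arbitrary collections, and of no earlier design whose cost is governed by the overlap.

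Several tools are borrowed. The number $\chi$ is a fractional rectangle covering number in the sense of Karchmer et al. (1995). The duality in Theorem 1 follows the modulus of continuity method of Donoho and Liu (1991). Polynomial extrapolation is used as in the approximate inclusion-exclusion of Linial and Nisan (1990). Further credits appear in Section 5.

## 3 Monte Carlo estimators and randomly frozen samples

### 3.1 Notation and definitions

**Definition 3.** Let $\pi$ be a probability on subsets of $[d]$ and let $n\ge2$. Independently for $i=1,\dots,n$, draw $W_i$ from $\pi$ and a pick-freeze pair $(X^i,X'^i)$ on $W_i$. We call $(X^i)_i$ and $(X'^i)_i$ *two randomly frozen samples* of size $n$.

Let $D_i=\frac12(f(X^i)-f(X'^i))^2$, and let $V$ be the unbiased sample variance of the $f(X^i)$. To a weight function $a$ on subsets, which may depend on $u$, we associate the estimator
$$\widehat S_u=[A/V],\qquad A=E[a(W)]\,V-\frac1n\sum_{i=1}^na(W_i)D_i, \tag{3}$$
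where $W\sim\pi$. Put $\|a\|_\pi^2=Ea(W)^2$ and
$$\beta_u(a)=\max_{v\ne\emptyset}\big|\mathbf 1\{v\subseteq u\}-E[a(W)\mathbf 1\{v\subseteq W\}]\big|,$$
$$\rho_n(\mathcal U)=\inf_\pi\ \max_{u\in\mathcal U}\ \inf_a\ \big(\beta_u(a)+\|a\|_\pi/\sqrt n\big).$$
The quantity $\rho_n$ depends only on the collection and on $n$.

### 3.2 Statistical properties of the estimators

We first compare these estimators with all fixed designs.

**Theorem 1.** *For every collection $\mathcal U$ and all $n,N\ge2$:*

*(i) The estimator (3) has root mean squared error at most $9\sqrt\kappa\,(\beta_u(a)+\|a\|_\pi/\sqrt n)$ on $\mathcal F$. In particular $R_{2n}\le9\sqrt\kappa\,\rho_n$.*

*(ii) $R_N\ge\rho_{N^2}/8$.*

*Hence the best error of (3) with two samples of size $N^2$ is at most $72\sqrt\kappa\,R_N$.*

*Proof.* (i) Write $\beta=\beta_u(a)$ and $x=\|a\|_\pi/\sqrt n$. By (1), $EA=\sigma^2E[a(W)F_{\mu_f}(W)]$, so $|EA-\sigma^2\underline S_u|\le\sigma^2\beta$. The standard formula for the sample variance gives $\mathrm{Var}\,V\le(\kappa+1)\sigma^4/n$. With (1), the standard deviation of $A$ is therefore at most $(\sqrt{\kappa+1}+2\sqrt\kappa)\sigma^2x$.

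Taking $v=u$ in the definition of $\beta$ gives $1\le\beta+\|a\|_\pi$, hence $n^{-1/2}\le\beta+x$. By (2) and $\kappa\ge4$, the error is at most
$$2\big(\beta+(\sqrt{\kappa+1}+2\sqrt\kappa)x+\sqrt{\kappa+1}\,(\beta+x)\big)\le9\sqrt\kappa\,(\beta+x).$$

(ii) We have $\beta_u(a)=\max_{\|\eta\|_1\le1}\{F_\eta(u)-E[a(W)F_\eta(W)]\}$. The infimum over $a$ of $\|a\|_\pi/\sqrt n-E[a(W)F_\eta(W)]$ is $0$ if $\|F_\eta\|_\pi\le n^{-1/2}$, and $-\infty$ otherwise. The minimax theorem thus gives
$$\inf_a\big(\beta_u(a)+\|a\|_\pi/\sqrt n\big)=\max\big\{F_\eta(u):\ \|\eta\|_1\le1,\ \|F_\eta\|_\pi\le n^{-1/2}\big\}. \tag{4}$$

Consider a fixed design with error $\varepsilon$, and take $L$ large. As noted before Lemma 2, we may assume that no cell is visited twice. Let $\pi$ be the law of $w(x^i,x^l)$ for a uniform pair $i\ne l$. It is carried by proper subsets.

By (4), there are $u\in\mathcal U$ and $\eta$ with $\|\eta\|_1\le1$, $\|F_\eta\|_\pi\le1/N$ and $F_\eta(u)\ge\rho_{N^2}$. We may set $\eta([d])=0$, since this does not change $F_\eta$ on proper subsets. Complete $\eta^+/2$ and $\eta^-/2$ into probabilities $\mu_0$ and $\mu_1$ by putting the missing mass, which is at least $1/2$, on $[d]$.

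On proper subsets, $F_{\mu_0}-F_{\mu_1}=F_\eta/2$. Thus $E\Gamma\le1/4$, and $\mathrm{TV}\le1/2$ by Lemma 2. Lemma 1 gives $\varepsilon\ge\rho_{N^2}/8-\gamma_L$, and we let $L\to\infty$. ∎

The next result relates the risks to the covering number.

**Theorem 2.** *Let $\mathcal U$ be any collection and $\chi=\chi(\mathcal U)$. For all $n,N\ge2$:*

*(i) Two randomly frozen samples of size $n$, with suitable $\pi$ and weights, have error at most*
$$45\sqrt\kappa\;n^{-1/(11\sqrt\chi)} .$$

*(ii) We have*
$$R_N\ge\frac12-\frac{N^2}{4\chi},\qquad R_N^{\rm seq}\ge\frac12-\frac{N^22^N}{4\chi}.$$

*Proof.* (i) Let $\pi^*$ attain the maximum in Definition 2 and put $\pi_0=\frac12(\pi^*+\delta_{[d]})$. Let $m=\lfloor(\log_2n)/11\rfloor$. Draw $J$ uniformly in $\{0,\dots,m\}$ and let $W$ be the intersection of $J$ independent sets of law $\pi_0$, with $W=[d]$ if $J=0$. The law $\pi$ of $W$ does not depend on $u$.

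Fix $u\in\mathcal U$ and put
$$p=\pi_0\{w\supseteq u\}\ge\tfrac12,\qquad z_v=\pi_0\{w\supseteq u\cup v\}/p .$$
If $v\subseteq u$, then $z_v=1$. Otherwise $v$ contains some $j\notin u$, and $z_v\le\theta:=1-1/(2\chi)$.

Let $T_m$ be the Chebyshev polynomial of degree $m$ and
$$Q(z)=\frac{T_m(2z/\theta-1)}{T_m(2/\theta-1)}=\sum_{l=0}^mq_lz^l .$$
Since $2/\theta-1\ge1+1/\chi$, the denominator is at least $\frac12(1+\chi^{-1/2})^m\ge2^{m/\sqrt\chi-1}$. Hence $Q(1)=1$ and $|Q|\le2^{1-m/\sqrt\chi}$ on $[0,\theta]$. The roots of $Q$ are positive and $\theta\ge1/2$, so
$$\sum_l|q_l|=|Q(-1)|\le T_m(5)\le10^m .$$

Take
$$a(W)=E\big[(m+1)\,q_J\,p^{-J}\,\mathbf 1\{u\subseteq W\}\ \big|\ W\big].$$
Then $E[a(W)\mathbf 1\{v\subseteq W\}]=Q(z_v)$, so $\beta_u(a)\le2^{1-m/\sqrt\chi}\le4n^{-1/(11\sqrt\chi)}$. Moreover
$$\|a\|_\pi^2\le(m+1)\sum_lq_l^2p^{-l}\le400^m,$$
and $20^m/\sqrt n\le n^{-1/11}$. Theorem 1(i) concludes.

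(ii) Compare the sign priors $(u,j,0)$ and $(u,j,1)$, for which $F_\mu(u)$ equals $0$ and $1$. Call a pair of runs separating if $w(x^i,x^l)$ separates $(u,j)$. Until a separating pair occurs, the outputs have the same conditional law under both priors: a new cell of $x_u$ gives a new fair sign, and an old one repeats its sign. So $\mathrm{TV}$ is at most the probability that the design contains a separating pair.

For a fixed design, let $\pi$ be the law of $w(x^i,x^l)$ for a uniform pair. By Definition 2, some $(u,j)$ is separated with $\pi$-probability at most $1/\chi$. For this choice, $\mathrm{TV}\le N^2/(2\chi)$.

For a sequential design, define $\pi$ in the same way after replacing the outputs by independent fair signs. This law does not depend on $(u,j)$. Given the seed, each output sequence now has probability $2^{-N}$. Any event is therefore at most $2^N$ times more likely under a sign prior, and $\mathrm{TV}\le2^NN^2/(2\chi)$ for some $(u,j)$.

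In both cases we apply Lemma 1 and let $L\to\infty$. ∎

**Corollary 1.** *Let $\mathfrak C$ be any class of collections, in arbitrary dimensions. The following are equivalent.*

*(a) $\sup_{\mathcal U\in\mathfrak C}\chi(\mathcal U)<\infty$.*

*(b) For some $N$, $\ \sup_{\mathcal U\in\mathfrak C}R_N^{\rm seq}(\mathcal U)<1/2$.*

*(c) For some $\alpha>0$, two randomly frozen samples of size $n$ achieve error $O(n^{-\alpha})$ uniformly over $\mathfrak C$.*

*Proof.* Theorem 2(i) gives (a)⇒(c), and (c)⇒(b) is immediate. Theorem 2(ii) gives (b)⇒(a). ∎

**Remark 1.** When $\chi$ is unbounded, sequential designs can be much cheaper than fixed ones. For the prefixes, $t\mapsto\underline S_{[t]}$ is nondecreasing. A median of pick-freeze estimates gives one value within $\varepsilon$, with failure probability $\delta$, from $O(\kappa\varepsilon^{-2}\log(1/\delta))$ runs. One bisection on $t$ for each multiple of $\varepsilon$ then locates all the values within $O(\varepsilon)$. For fixed $\kappa$ and $\varepsilon$ this takes $O(\log d\,\log\log d)$ runs, close to the order $\log\chi$ required by Theorem 2(ii).

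## 4 Monte Carlo estimators and samples replicated along graphs

### 4.1 Notation and definitions

In two replicated Latin hypercubes, each input matches the runs of the first sample with those of the second. If each of several overlapping groups is given its own matching, a shared input must be constant along the union of their matchings, and it may be left with very few distinct values. We avoid this by keeping each union below the threshold at which large connected components appear.

**Definition 4.** Let $(n_u)_{u\in\mathcal U}$ and $n$ be positive integers such that
$$\sum_{u\ni j}n_u\le n/2\qquad\text{for every }j\in[d], \tag{5}$$
and put $n_\emptyset=\max_un_u$. Let $\mathcal A$ and $\mathcal B$ be disjoint sets of $n$ vertices. For each $u\in\mathcal U\cup\{\emptyset\}$, draw $n_u$ edges uniformly in $\mathcal A\times\mathcal B$, all draws being independent. Let $G_j$ be the multigraph formed by the edges of the groups containing $j$. Give each connected component of each $G_j$ an independent uniform value, and let $X^x_j$ be the value of the component of the vertex $x$. We say that $(X^a)_{a\in\mathcal A}$ and $(X^b)_{b\in\mathcal B}$ are *two samples replicated along graphs*.

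The two ends of an edge of $u$ share all the inputs of $u$. We define
$$\overline D_u=\frac1{2n_u}\sum_{(a,b)\text{ edge of }u}\big(f(X^a)-f(X^b)\big)^2,\qquad\widetilde S_u=1-[\overline D_u/\overline D_\emptyset].$$
The classical method needs at least $\sum_un_u$ runs to form this many pairs. Condition (5) sums only over the groups that contain one input.

### 4.2 Statistical properties of the estimators

Call $\mathcal U$ a *hierarchy* if any two of its groups are nested or disjoint.

**Theorem 3.** *Let $\mathcal U$ be any collection.*

*(i) Under (5), for all $f\in\mathcal F$ and $u\in\mathcal U$,*
$$\big(E(\widetilde S_u-\underline S_u)^2\big)^{1/2}\le62\sqrt{\kappa/n_u}.$$
*In particular, if the overlap is $\Delta$, then $R_N\le176\sqrt{\kappa\Delta/N}$ for every $N$.*

*(ii) Let $\varepsilon_u\in(0,1/8]$ be prescribed root mean squared errors and let $\Lambda=\max_j\sum_{u\ni j}\varepsilon_u^{-2}$. These errors are attained on $\mathcal F$ with at most $C\kappa\Lambda$ runs, where $C$ is absolute. If $\mathcal U$ is a hierarchy, every fixed design attaining them has at least $\Lambda/128$ runs.*

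*Proof.* (i) We may assume $EY=0$ and $\sigma=1$. Let $\Pi_w$ denote conditional expectation given $X_w$. Fix $u\in\mathcal U\cup\{\emptyset\}$, and put $h=f-\Pi_uf$ and $g=h^2-Eh^2$. Then $Eh^2=1-\underline S_u$ and $Eh^4\le16\kappa$. Write $h^x=h(X^x)$ and $g^x=g(X^x)$. The term $\Pi_uf$ cancels along the edges of $u$, so
$$\overline D_u-(1-\underline S_u)=U-U',\qquad U=\frac1{n_u}\sum_{(a,b)}\frac{g^a+g^b}2,\qquad U'=\frac1{n_u}\sum_{(a,b)}h^ah^b .$$
Given all the edges, each $X^x$ is uniform. The diagonal terms therefore contribute at most $16\kappa/n_u$ to each of $EU^2$ and $EU'^2$. For the other terms, consider two different draws $e=(a,b)$ and $e'=(a',b')$ among the edges of $u$.

*The term $U$.* Let $x$ be an end of $e$ and $y$ an end of $e'$. If they are connected in $G_j$, then some end of $e$ is connected to some end of $e'$ without using the draws $e$ and $e'$. By Lemma 3, this has probability at most $8/n$. Given the edges, $(X^x,X^y)$ is a pick-freeze pair on the set of $j$ for which $x$ and $y$ are connected. This set contains a given non-empty $v$ with probability at most $8/n$. By (1), $Eg^xg^y\le(8/n)\|g\|_2^2\le128\kappa/n$. Since $n\ge2n_u$, we obtain $EU^2\le80\kappa/n_u$.

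*The term $U'$.* Let $I$ be the set of $j\notin u$ such that two of $a,b,a',b'$ are connected in $G_j$. For $j\notin u$, the graph $G_j$ is independent of these four vertices, so $P(j\in I)\le12/n$ by Lemma 3. Given the edges, the coordinates of the four runs outside $u\cup I$ are independent of each other and of the remaining ones. Integrating them out and applying Hölder's inequality gives
$$\big|E[h^ah^bh^{a'}h^{b'}]\big|\le E\,\|(\Pi_{u\cup I}-\Pi_u)f\|_4^4 .$$
Regard $\varphi\mapsto(\Pi_{u\cup I}-\Pi_u)\varphi$ as a linear operator into the functions of $(I,x)$. Its norm on $L^\infty$ is at most $2$. On $L^2$,
$$E\|(\Pi_{u\cup I}-\Pi_u)\varphi\|_2^2=\sum_{v\not\subseteq u}\|\varphi_v\|_2^2\,P(v\setminus u\subseteq I)\le\frac{12}n\|\varphi\|_2^2 .$$
By the Riesz–Thorin theorem, the fourth power of its norm on $L^4$ is at most $48/n$. Hence
$$EU'^2\le16\kappa/n_u+48\kappa/n\le40\kappa/n_u .$$

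Thus $\overline D_u$ has root mean squared error at most $15.5\sqrt{\kappa/n_u}$. Since $n_\emptyset\ge n_u$, (2) gives the first bound. For the second, take $n_u=\lfloor N/(4\Delta)\rfloor$ and $n=2\Delta n_u$ if $N\ge4\Delta$. Otherwise the bound is trivial.

(ii) The upper bound follows from (i) with $n_u=\lceil62^2\kappa\varepsilon_u^{-2}\rceil$.

In a hierarchy, the groups containing an input that attains $\Lambda$ form a chain $u_1\subsetneq\dots\subsetneq u_k$. Put $u_{k+1}=[d]$ and choose $j_i\in u_{i+1}\setminus u_i$. Let $K_i$ be the number of cells of $x_{u_i}$ in which the design visits at least two intervals of $x_{j_i}$. Passing from $u_i$ to $u_{i+1}$ increases the number of visited cells by at least $K_i$, so $\sum_iK_i\le N$.

Compare the sign priors $(u_i,j_i,\frac12+s)$ and $(u_i,j_i,\frac12)$ with $s=4\varepsilon_{u_i}$. Given the seed, different cells of $x_{u_i}$ yield independent outputs. A cell not counted in $K_i$ yields at most one fair sign, under either prior. Any other cell contributes at most the Kullback–Leibler divergence of its key, which is at most $4s^2$. Pinsker's inequality gives $\mathrm{TV}^2\le32\,\varepsilon_{u_i}^2EK_i$.

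On the other hand, Lemma 1 forces $\mathrm{TV}\ge\frac12-o(1)$ as $L\to\infty$. Hence $EK_i\ge(1-o(1))\,\varepsilon_{u_i}^{-2}/128$, and we sum over $i$. ∎

**Remark 2.** Suppose that the inputs are exchange rates between all pairs of compartments of a model, and that each compartment defines the group of rates involving it. Any two groups intersect, so a method for disjoint groups must treat them one at a time. Yet $\Delta=2$, and Theorem 3 gives the Monte Carlo rate at a cost independent of the number of compartments.

## 5 Illustrations

### 5.1 Unions of a bounded number of groups

For structured collections, Theorem 1 gives a much better exponent than Theorem 2. The following case covers the $k$-th order closed indices of possibly overlapping groups.

**Proposition 1.** *Suppose that each group of $\mathcal U$ is a union of at most $k$ members of a family of sets with overlap $\Delta$. Then for $n\ge2$,*
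$$\rho_n(\mathcal U)\le3\big(4\sqrt\Delta\,\lceil\log_2n\rceil\big)^k/\sqrt n .$$

*Proof.* Select each member of a family with overlap at most $\Delta$ independently with probability $p$. The probability that the selected members cover a given set is a polynomial $H(p)$. We claim that $|H(p)|\le1$ for complex $|p|\le1/(2\Delta)$.

For the empty set, $H=1$. Otherwise, pick an element of the set and condition on the first selected member containing it. This gives $H=\sum_{i\le\Delta}p(1-p)^{i-1}H_i$, where each $H_i$ is zero or a polynomial of the same kind for a smaller set. The claim follows by induction, since $(1+|p|)^\Delta-1<1$. This also shows that $H(0)=0$ for a non-empty set.

Put $m=\lceil\log_2n\rceil$, $p_0=1/(4\Delta)$ and $p_1=p_0/(4m^2)$. By Cauchy's estimates, $H$ is within $2^{-m}$ of its Taylor polynomial of degree $m$ on $[0,p_0]$. For $P$ of degree at most $m$, Markov's inequality $\max|P'|\le(2m^2/p_0)\max|P|$ on $[0,p_0]$ implies $|P(0)|\le2\max_{[p_1,p_0]}|P|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[p_1,p_0]$ with $\|\nu\|\le2$ and $\int P\,d\nu=P(0)$ for all such $P$.

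Draw $p$ from $|\nu|/\|\nu\|$, select members with probability $p$, and let $W$ be their union. Let $u$ be a union of $k'\le k$ members, and let $\Omega_u$ be the event that all of them are selected. Take
$$a(W)=E\Big[\|\nu\|\,\tfrac{d\nu}{d|\nu|}(p)\,p^{-k'}\mathbf 1_{\Omega_u}\ \Big|\ W\Big].$$
Then $E[a(W)\mathbf 1\{v\subseteq W\}]=\int H\,d\nu$, where $H$ is the polynomial for covering $v\setminus u$ by the other members. So $\beta_u(a)\le2^{1-m}\le2/n$ and $\|a\|_\pi\le2p_1^{-k/2}$, which gives the bound. ∎

### 5.2 A dimension-free rate can be arbitrarily slow

In view of Theorem 3 and Proposition 1, one might expect that a bounded covering number always allows a rate close to $N^{-1/2}$. This is false, even for sequential designs.

**Theorem 4.** *For every integer $m\ge1$, there are infinitely many $N$ for which some collection satisfies*
$$\chi(\mathcal U)\le2\cdot256^m\qquad\text{and}\qquad R_N^{\rm seq}(\mathcal U)\ge\tfrac18(4N)^{-32/m}.$$

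The groups will be hyperplanes over an error-correcting code. Incidence structures with constant-cost randomized tests and large factorization norm appear in Adibelli and Tomon (2026), who build on ideas of Goh and Hatami. An inner product over a code, tested at one random position, appears in arXiv:2612.17397. The new point here is the statistical lower bound.

We use the following consequence of Garcia and Stichtenoth (1995). For infinitely many $\ell$, there is a function field over $\mathbb F_{256}$ with at least $\ell+1$ rational places and genus at most $\ell/8$. Fix one such place $P$, and evaluate the Riemann–Roch spaces of $\lfloor\ell/4\rfloor P$ and $2\lfloor\ell/4\rfloor P$ at $\ell$ other ones. This gives linear codes $C\subseteq C'\subseteq\mathbb F_{256}^\ell$ with three properties:

* $\dim C\ge\ell/8$;
* a non-zero word has at most $\ell/4$ zeros if it lies in $C$, and at most $\ell/2$ zeros if it lies in $C'$;
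* the coordinatewise product $a*x$ of two words of $C$ lies in $C'$.

*Proof of Theorem 4.* Index the inputs by $(x,y)\in C^m\times C'$. For $a\in C^m$, define the group
$$u_a=\Big\{(x,y):\ y=\sum_ia_i*x_i\Big\}.$$
There are $K=|C|^m\ge256^{m\ell/8}$ groups. Each contains a fraction $\delta=1/|C'|\ge K^{-8/m}$ of the inputs.

Draw a position $t\in[\ell]$ and $\alpha\in\mathbb F_{256}^m$ uniformly, and put $w=\{(x,y):y(t)=\sum_i\alpha_ix_i(t)\}$. If $(x,y)\notin u_a$, the word $y-\sum_ia_i*x_i$ of $C'$ is non-zero at $t$ with probability at least $1/2$. If in addition $\alpha_i=a_i(t)$ for all $i$, then $w$ separates $(u_a,(x,y))$. Hence $\chi\le2\cdot256^m$.

The product of two non-zero words of $C$ is non-zero. So for $b\in C\setminus\{0\}$, the subgroup $b*C$ has $|C|$ elements, and a uniform additive character of $C'$ is trivial on it with probability $1/|C|$. By a union bound, some character $\psi:C'\to\{\pm1\}$ is non-trivial on all these subgroups. The functions
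$$\psi_a(x,y)=\psi\Big(y-\sum_ia_i*x_i\Big)$$
are then distinct non-trivial characters of $C^m\times C'$. They are centered and orthonormal for the uniform law, and $\psi_a=1$ on $u_a$.

Consider Gaussian priors whose spectra put mass $1/2$ on $[d]$ and satisfy
$$\mu_0(\{j\})=\frac1{2d},\qquad\mu_{1,a}(\{j\})=\frac{1+\psi_a(j)}{2d}.$$
Then $F_{\mu_{1,a}}(u_a)-F_{\mu_0}(u_a)=\delta/2$. For every set $w$, Bessel's inequality gives
$$\sum_a(F_{\mu_{1,a}}-F_{\mu_0})(w)^2\le1/4 .$$
For any sequential design, some $a$ therefore has $E_0\Gamma\le N^2/(4K)$. With $N=\lfloor K^{1/4}/2\rfloor$, Lemma 2 gives $\mathrm{TV}\le1/2$, and Lemma 1 gives $R_N^{\rm seq}\ge\delta/8$. Finally $K\le(4N)^4$ for large $\ell$. ∎

### 5.3 Indices of order close to the dimension

Let $\mathcal U_{d,t}$ consist of all the groups of size $d-t$. Its closed indices are equivalent to the total indices of all the groups of size $t$. Let $e_{t,D}$ be the least uniform error on $\{0,1\}^t$ in approximating $z_1\cdots z_t$ by a real polynomial of degree at most $D$. By linear programming duality,
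$$e_{t,D}=\max\big\{\eta(1,\dots,1):\ \|\eta\|_1\le1,\ \eta\text{ annihilates the polynomials of degree}\le D\big\}. \tag{6}$$
Clearly $e_{t,D}=0$ for $D\ge t$. The choice $\eta(z)=2^{-t}(-1)^{t-|z|}$ gives $e_{t,D}\ge2^{-t}$ for $D<t$.

**Theorem 5.** *Fix integers $t\ge1$ and $r\ge0$, and let $d\to\infty$ with $N=N(d)$.*

*(i) If $N/d^r\to\infty$, then $\limsup R_N(\mathcal U_{d,t})\le e_{t,2r}$.*

*(ii) If $N(\log d/d)^{r+1}\to0$, then $\liminf R_N(\mathcal U_{d,t})\ge e_{t,2r}$.*

Thus for $N=\lfloor d^b\rfloor$ with $b>0$ not an integer, the risk of the best fixed design converges to $e_{t,2\lfloor b\rfloor}$. A given error below $2^{-t}$ costs $d^{\lceil t/2\rceil+o(1)}$ runs. For $t=1,2$, the exponent of $d$ in the scheme of Saltelli (2002) is therefore optimal among fixed designs.

*Proof.* (i) We use the bilinear construction of Saltelli (2002) and Owen (2013). Draw independent uniform points $X,X'$ and evaluate $f(X'_A,X_{A^c})$ for all $|A|\le r$. This takes at most $(d+1)^r$ runs. For disjoint $A,A'$, the corresponding runs form a pick-freeze pair on $(A\cup A')^c$. Repeat this $n=\lfloor N/(d+1)^r\rfloor$ times, and estimate $\sigma^2$ from the runs with $A=\emptyset$. By (1) and (2), each $\underline S_{B^c}$ with $|B|\le2r$ is estimated with error $O(\sqrt{\kappa/n})$, which tends to $0$.

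Now $\underline S_{B^c}$ is the mean of $\prod_{j\in B}\mathbf 1\{j\notin v\}$ for $v\sim\mu_f$. For $|T|=t$, a best multilinear polynomial of degree $2r$ thus expresses $\underline S_{T^c}$, within $e_{t,2r}$, as a linear combination of these indices with $B\subseteq T$. Its coefficients do not depend on $d$, and (i) follows.

(ii) We may assume $2r<t$. Doubling the positive and negative parts of an optimal $\eta$ in (6) gives two laws for a random subset $Z$ of a $t$-set $T$. They give the same value to $P(B\subseteq Z)$ whenever $|B|\le2r$, and their values of $P(Z=T)$ differ by $2e_{t,2r}$.

Let $\mu_0,\mu_1$ be the corresponding laws of $[d]\setminus Z$, and use the Gaussian priors with these spectra. We have $F_{\mu_i}(w)=P(w^c\subseteq Z)$. The two values differ by $2e_{t,2r}$ at $w=T^c$, and they coincide unless $w^c\subseteq T$ and $|w^c|>2r$. For a fixed design, the outputs therefore have the same Gaussian law unless some pair of runs has such a set $w$.

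Choose $T$ uniformly. It contains a given $s$-set with probability at most $(t/d)^s$. By Lemma 4, the average of $\mathrm{TV}$ over $T$ is at most
$$\sum_{s=2r+1}^tC_s\,t^s\,N\,(\log d/d)^{\lceil s/2\rceil}.$$
This tends to $0$, uniformly in $L$ and in the design. We apply Lemma 1 to a set $T$ for which $\mathrm{TV}$ is at most this average. ∎

## 6 Conclusion

For black-box models with independent inputs and bounded kurtosis, Corollary 1 identifies all the classes of collections of closed or total indices that have a dimension-free cost, and two samples suffice for each of them. For bounded overlap, Theorem 3 gives the Monte Carlo rate with a design that only requires connected components to be computed.

Some questions remain open. The best exponent valid for all collections with covering number at most $\chi$ lies between $1/(11\sqrt\chi)$ and $O(1/\log\chi)$, and we do not know its order. We have not characterized the classes that admit exactly the Monte Carlo rate. The constants have not been optimized, and for an unstructured collection the law $\pi$ and the weights of Section 3 may be expensive to compute.

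## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Under a rough prior, each $f(x)$ is a standard normal variable or a fair sign. The values on two finite sets of points are independent if $w(x,x')=\emptyset$ for all $x$ in the first set and $x'$ in the second. Consequently the random variables
$$\int f^p\quad(p=1,\dots,4)\qquad\text{and}\qquad\iint f(x)f(x_u,x'_{u^c})\,dx\,dx'$$
have variance $O(d/L)$, with an absolute constant. The means of the first four are $0,1,0,3$ or $0,1,0,1$. The mean of the last is $F_\mu(u)+O(d/L)$.

Since $\kappa>3$, it follows that $P(f\in\mathcal F)\to1$ and $\underline S_u(f)-F_\mu(u)\to0$ in probability, uniformly over $u$ and over rough priors. Hence $E_i|\widehat S_u-F_{\mu_i}(u)|\le\varepsilon+\gamma_L$ for $i=0,1$. Integrating the triangle inequality against $P_0\wedge P_1$ shows that the sum of these two expectations is at least $|F_{\mu_0}(u)-F_{\mu_1}(u)|(1-\mathrm{TV})$. ∎

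*Proof of Lemma 2.* Let $\Sigma_0,\Sigma_1$ be the prior covariance matrices at the design points, and let $M=\Sigma_0-\Sigma_1$. The mass on $[d]$ gives $\Sigma_i\succeq I/2$, and $\Gamma$ is the squared Frobenius norm of $M$.

For a fixed design, given the seed, the sum of the two Kullback–Leibler divergences is $\frac12\mathrm{tr}(\Sigma_1^{-1}M\Sigma_0^{-1}M)\le2\Gamma$. Pinsker's inequality gives the first bound.

For a sequential design, multiply the successive conditional densities. Given the seed, the outputs have density $p_i(y)$ equal to the $\mathcal N(0,\Sigma_i)$ density at $y$, where $\Sigma_i$ is computed at the points chosen in response to $y$. Under $P_0$ the standardized innovations are independent standard normal variables. So $Z=y^\top\Sigma_0^{-1}y$ is chi-squared with $N$ degrees of freedom.

Each of $\Sigma_0,\Sigma_1$ is at most $1+2\sqrt\Gamma$ times the other, in the order of symmetric matrices. Comparing determinants and inverses gives $\log(p_0/p_1)\le\sqrt\Gamma\,(N+Z)$. Therefore
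$$\mathrm{TV}=E_0(1-p_1/p_0)_+\le E_0\big[\sqrt\Gamma\,(N+Z)\big]\le(4N^2+2N)^{1/2}(E_0\Gamma)^{1/2}.\qquad∎$$

## B Two combinatorial lemmas

**Lemma 3.** *Draw at most $n/2$ independent uniform edges in $\mathcal A\times\mathcal B$. Let $x$ and $y$ be independent of each other and of the edges, each uniform on $\mathcal A$ or on $\mathcal B$. Then $x$ and $y$ lie in the same component with probability at most $2/n$.*

*Proof.* They are equal with probability at most $1/n$. Two distinct vertices are joined by at most $n^{l-1}$ potential paths of length $l$, each present with probability at most $(n/2)^ln^{-2l}$. The sum over $l\ge1$ is at most $1/n$. ∎

**Lemma 4.** *Let $d\ge2$ and $s\ge1$. For any $N$ points of $[0,1]^d$, the number of distinct $s$-sets among the sets $w(x,x')^c$ is at most $C_s\,N\,d^{\lfloor s/2\rfloor}(\log d)^{\lceil s/2\rceil}$, where $C_s$ depends only on $s$.*

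*Proof.* Choose one pair of points for each such set. These pairs form a graph with at most $d^s$ edges, to which we apply the ball-growing argument of Awerbuch (1985). Put $h=\lfloor s\log_2d\rfloor+1$.

Take a non-isolated vertex $c$, and let $E_i$ count the edges with both ends within graph distance $i$ of $c$. Since $E_1\ge1$ and $2^h>d^s$, some $i\in[h]$ satisfies $E_{i+1}\le2E_i$. Delete the ball of radius $i$. This removes at most $2E_i$ edges, of which $E_i$ are inside the ball. Repeat in the remaining graph until no edge is left. The balls are disjoint, and at least half of the edges lie inside one of them.

For $x$ in a ball with center $c$, the set $O(x)=w(x,c)^c$ has at most $sh$ elements. An edge $\{x,x'\}$ inside that ball satisfies $w(x,x')^c\subseteq O(x)\cup O(x')$. Its $s$-set therefore has $\lceil s/2\rceil$ elements in $O(x)$ or in $O(x')$. There are at most $N(sh)^{\lceil s/2\rceil}d^{\lfloor s/2\rfloor}$ sets with this property. ∎
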